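\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Optimal Relative Age of Information up to a Universal Constant: Poisson Sources with NBUE Service on One Preemptive Server}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The {\em relative Age of Information (rAoI)} is the part of the age at a receiver that a scheduler can influence. We determine its optimal weighted mean, up to a universal constant factor, for $N$ independent Poisson sources sharing one server that can preempt, resume and divide its capacity. The weights, arrival rates and mean service times are arbitrary. Service times are new better than used in expectation (NBUE), which includes exponential and deterministic service. We give an explicit causal policy that is within a constant factor of optimal. The constant is large, but it does not depend on $N$, the load or the differences among the sources. In contrast, every monotone index rule, including Max-Weight, loses a factor $\Omega(N^{1/3})$ on some systems with exponential service. For identical sources, the optimal rAoI per source is of order $1$, $\log N$ or $N$ mean service times when the load is fixed below, at or above one.
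\end{abstract}

\section{Introduction}

A gateway in a monitoring network forwards updates from many sensors over one link. The sensors report on their own schedules, and their updates differ in frequency, size and importance. The Age of Information (AoI) at the receiver then has two parts. One is the age of the newest update at the gateway, which no scheduler can change. The other is the lag of the receiver behind the gateway. Zou, Ozel and Subramaniam \cite{zou} and Kesidis, Konstantopoulos and Zazanis \cite{kes} call this lag the {\em relative Age of Information (rAoI)}, and they evaluate it for one source under fixed queuing disciplines. It is argued in \cite{zou} that rAoI isolates the efficiency of the delivery system. This raises the question of how efficient a delivery system can be.

We study this question for $N$ Poisson sources and one server. Approximating the optimal rAoI is much more demanding than approximating the optimal AoI. Take $N$ identical sources with unit mean service time and total load $1/2$. Each has AoI at least $2N$ under any policy, while its rAoI can be kept bounded. A policy can therefore be within a constant factor of optimal for AoI and off by a factor of order $N$ for rAoI. Near full load there is a further difficulty. A policy that wastes a small fixed fraction of the capacity can raise the rAoI from order $\log N$ to order $N$.

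The closest earlier guarantees concern AoI. Kadota and Modiano \cite{km} obtain a factor of $4$ in a slotted model with random arrivals and unequal channels, and they propose a Max-Weight rule. Saurav and Vaze \cite{sv} and Saurav \cite{sau} obtain factors of $4$ and $3$ for Poisson sources with non-preemptive service. These bounds allow an error as large as the age at the transmitter, so they give no ratio for rAoI. Jiang {\em et al.} \cite{jiang} derive a Whittle index whose two arguments are the transmitter's age and the rAoI, and they evaluate it by simulation. In queuing theory, Atar and Shifrin \cite{as} combine one index for scheduling with another for rejection. Their policy is asymptotically optimal in heavy traffic for a fixed set of classes. We know of no earlier constant-factor guarantee for rAoI with many sources.

In this paper, we assume NBUE service times and a server that can preempt, resume and divide its capacity. Theorem~\ref{th:main} determines the optimal weighted mean rAoI up to a universal constant and gives a policy that attains it up to such a constant. The policy has an unusual feature. The arrival of a large, valuable packet makes it discard cheap packets of {\em other} sources, and it continues to do so after that packet has been delivered. Theorem~\ref{th:index} shows that no monotone index rule has a comparable guarantee. Our constant is about $4\times10^8$ and we have not tried to reduce it. The result is thus about orders of magnitude, uniformly over all systems, and it does not improve the small constants above for total AoI.

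Several of our tools are borrowed. We use the $c\mu$ priority order \cite{cox}, the square-root shares of \cite{km}, random marking of packets as in \cite{sv}, and a second-moment workload bound in the manner of Kingman \cite{king}. We also write holding cost as an integral of workloads over priority levels, as in \cite{sgh}. The new elements are the price stack of Section~\ref{sec:upper} and the matching lower bound of Section~\ref{sec:lower}.

\section{The Model and the Optimal rAoI}
\label{sec:model}

Source $i\in\{1,\dots,N\}$ has weight $w_i>0$ and generates packets as a Poisson process of rate $\lambda_i>0$ on the whole time axis. Packets generated before time $0$ count as delivered. Each packet of source $i$ needs an amount of service distributed as $S_i>0$, with mean $s_i<\infty$. All arrival processes and service times are independent. We assume that $S_i$ is NBUE:
\begin{align}\label{nbue}
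\E[S_i-a\mid S_i>a]\le s_i \quad\text{whenever } \mathbb{P}(S_i>a)>0 .
\end{align}
Integrating over $a$ gives $\E[S_i^2]\le 2s_i^2$. Exponential and deterministic service satisfy (\ref{nbue}), as does a geometric number of equal transmission attempts.

The server has unit capacity. A policy may divide it among packets, suspend and resume packets without loss, discard packets, and randomize. It knows the parameters and observes arrivals and deliveries causally. It learns about a service time only by serving the packet.

Let $\delta_i(t)$ be the age of the latest generated packet of source $i$, and $\Delta_i(t)$ the age of its freshest delivered packet. The rAoI is $\Gamma_i(t)=\Delta_i(t)-\delta_i(t)$. We write $\overline{Y}=\frac1T\int_0^T\E[Y(t)]\,dt$ and define
\begin{align}
J(\pi)=\limsup_{T\to\infty}\sum_i w_i\overline{\Gamma_i},\qquad J^*=\inf_\pi J(\pi).
\end{align}
Since $\E[\delta_i(t)]=1/\lambda_i$, the weighted mean AoI is $J(\pi)+\sum_i w_i/\lambda_i$. The {\em gap} $X_m$ of packet $m$ is the time since the preceding packet of the same source.

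\begin{remark}\label{re:gap}
$\Gamma_i(t)$ is at most the sum of the gaps of the undelivered packets of source $i$. If its latest packet is undelivered, then $\Gamma_i(t)$ is at least the gap of that packet. In particular, $J^*>0$.
\end{remark}

We attach three numbers to each source:
\begin{align}
\rho_i=\lambda_is_i,\qquad d_i=\frac{w_i}{\rho_i},\qquad p_i=\frac{d_i}{\lambda_i}.
\end{align}
Per unit of work, $d_i$ is the rate at which a typical waiting packet accrues cost, and $p_i$ is the cost of skipping it. The two can rank the sources in opposite orders. For a set $\mathcal{S}$ of sources, let $\rho(\mathcal{S})=\sum_{i\in\mathcal{S}}\rho_i$.

Given a {\em price} $p>0$, let $\U=\{i:p_i>p\}$. For $i\notin\U$, let $\phi_i=\sqrt{w_is_i/p}$, and note that $\phi_i\le\rho_i$. Define
\begin{align}
A=\sum_{i\in\U}\frac{\rho_ip}{p_i},\qquad B=\sum_{i\notin\U}\phi_i,\qquad R=A+B,\qquad \sigma=1-\rho(\U)+\frac{A-B}{16},
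\end{align}
\begin{align}
F(p)=pR=\sum_i\min\Big\{\frac{\rho_ip^2}{p_i},\ \sqrt{w_is_ip}\Big\}.
\end{align}
The function $F$ increases from $0$ to $\infty$, and $F(2p)\le4F(p)$. Suppose that $\sigma\ge0$. For $q\in\mathcal{Q}=\{p,2p,4p,\dots\}$ and $x\ge0$, set
\begin{align}
\theta_i(q,x)=\max\Big\{\frac{q}{p_i},\frac{x}{d_i}\Big\},\qquad
H(q,x)=\sigma+B+\sum_{i\in\U}\rho_i\min\{1,\theta_i(q,x)\}.
\end{align}
Then $H\ge R$, and $H$ is nondecreasing in both arguments. It measures the capacity left over at priority level $x$ when packets cheaper than $q$ are skipped. Finally, let
\begin{align}
C_i(q)=q\,\one\{q>p\}+s_i\int_0^{d_i}\frac{dx}{H(q,x)},\qquad Q=\sum_{i\in\U}\rho_i\min_{q\in\mathcal{Q}}C_i(q).
\end{align}
We call $p$ {\em admissible} if $\sigma\ge0$ and $Q\le F(p)/128$. This is easy to test, because $H$ is piecewise linear in $x$ and constant in $q$ for $q\ge\max_ip_i$.

\begin{theorem}\label{th:main}
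In the model above, with Poisson arrivals and NBUE service times, the following hold.
\begin{enumerate}
\item[(i)] If $p$ is admissible, the policy $\pi_p$ of Section~\ref{sec:upper} satisfies $J(\pi_p)\le200F(p)$.
\item[(ii)] Every $p$ with $F(p)\ge2^{19}J^*$ is admissible.
\end{enumerate}
Consequently, if $p$ is admissible and $p/2$ is not, then
\begin{align}\label{main}
2^{-21}F(p)\le J^*\le J(\pi_p)\le200F(p).
\end{align}
\end{theorem}

Small prices are inadmissible by (i), and large prices are admissible by (ii). A price as in (\ref{main}) is therefore found by repeated doubling or halving. For that price, (ii) gives $F(p)\le4F(p/2)<2^{21}J^*$. It remains to prove (i) and (ii).

\section{Evaluating rAoI for the Clearing Policy}
\label{sec:upper}

Fix an admissible $p$. Let $h=H/128$, and for $i\in\U$ let $q_i\in\mathcal{Q}$ minimize $C_i$. The policy $\pi_p$ divides the sources into three groups.

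{\em Reserved sources} are those outside $\U$. Source $i$ has a private M/GI/1/1 queue of speed $\phi_i/32$. This leaves capacity $c=1-B/32$.

{\em Clearing sources} are those in $\U$ with $q_i>p$. All their packets are pushed on one stack. Each packet has a clock that runs only while it is on top. While a packet of source $i$ is on top, the {\em current price} $P(t)$ equals $q_i$, and the packet is served at speed $h(q_i,d_i)$ until it is delivered. It leaves the stack when its clock reads $S/h(q_i,0)$, where $S$ is its service time. This rule is causal because $h(q_i,0)\le h(q_i,d_i)$. When the stack is empty, $P(t)=p$. Let $g(t)$ be the capacity used by the stack.

{\em Regular sources} are those in $\U$ with $q_i=p$. A fair coin marks each of their packets as an {\em anchor} or as {\em optional}, including packets before time $0$. For packet $m$ of source $i$, let $Y_m$ be the time since the preceding anchor of that source. An optional packet arriving at time $t$ is discarded if $p_i\lambda_iY_m\le P(t)$. All other packets are admitted with {\em index} $d_i\lambda_iY_m=w_iY_m/s_i$. Class $k\in\mathbb{Z}$ consists of the indices in $(2^k,2^{k+1}]$. The capacity $c-g(t)$ goes to the highest nonempty class, preemptively, and each class is served in order of arrival.

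The variable $\lambda_iY_m$ is exponential with mean $2$, and the process $P$ is independent of the regular sources. At price $q$, admitted work with index above $x$ therefore arrives at mean rate
\begin{align}
\Lambda(q,x)=\sum_{i\text{ regular}}\frac{\rho_i}{2}\big(e^{-x/(2d_i)}+e^{-\theta_i(q,x)/2}\big).
\end{align}
Write $\Theta=\sum_{i\in\U}\rho_i\min\{1,\theta_i(q,x)\}$, so that $\Theta\ge A$. Since $1-e^{-\theta/2}\ge\min\{1,\theta\}/4$, we have $\Lambda\le\rho(\U)-\Theta/8$. Hence
\begin{align}\label{slack}
c-\Lambda(q,x)\ge\sigma+\frac{B}{32}-\frac{A}{16}+\frac{\Theta}{8}\ge\frac{H(q,x)}{32}=4h(q,x).
\end{align}
In particular $g(t)\le c$, so the policy is feasible.

\subsection{Reserved Sources}

Consider an M/GI/1/1 queue with arrival rate $\lambda$, inter-arrival time $X$ and NBUE service time $S$. By the renewal-reward formula \cite{najm}, its mean AoI is
\[
\E[S]+\frac{\E[(X+S)^2]}{2\E[X+S]}=\frac1\lambda+\E[S]+\frac{\E[S^2]}{2(1/\lambda+\E[S])}\le\frac1\lambda+2\E[S].
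\]
So a private server of speed $\phi$ gives source $i$ a mean rAoI of at most $2s_i/\phi$. The reserved sources thus cost at most
\begin{align}\label{cost1}
\sum_{i\notin\U}\frac{64w_is_i}{\phi_i}=64pB.
\end{align}

\subsection{Clearing Sources}

The stack is a preemptive last come first serve (LCFS) M/GI/1 queue whose job sizes are the final clock readings. We have $2p\sum_{i\text{ clearing}}\rho_i\le Q\le pR/128$ and $h\ge R/128$. Its load $\sum_{i\text{ clearing}}\rho_i/h(q_i,0)$ is therefore at most $1/2$. By the busy period formula \cite{klein}, a packet's clock reaches $a$ after mean time at most $2a$, conditionally on the past and on the packet's own service time. By Remark~\ref{re:gap}, a clearing source $i$ costs at most
\begin{align}\label{cost2}
\frac{2w_is_i}{h(q_i,d_i)}\le2\rho_is_i\int_0^{d_i}\frac{dx}{h(q_i,x)}.
\end{align}

Next we bound the capacity that the stack takes from the regular sources. For $x>0$, let $D_x(t)$ be the sum of the service times $S$ of those packets in the stack whose source $i$ has $d_i>x$ and whose clock is below $S/h(q_i,x)$. Then
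\begin{align}\label{debt}
\int_u^t\big[g(v)-h(P(v),x)\big]dv\le D_x(t)\qquad\text{for }0\le u\le t.
\end{align}
To see this, note that a packet whose clock reads $a$ has contributed
\[
e(a)=\min\{S,\,h(q_i,d_i)a\}-h(q_i,x)a
\]
to the integral. The function $e$ is concave and $e(0)=0$, so $e(a)-e(a')\le\max\{e(a),0\}$ for $a'\le a$. Moreover $e(a)\le S$, and $e(a)\le0$ if $d_i\le x$ or $a\ge S/h(q_i,x)$. The last condition holds for every packet that has left the stack. The integrand is negative when the stack is empty, so (\ref{debt}) follows.

A packet contributes $S$ to $D_x$ for mean time at most $2S/h(q_i,x)$. Therefore
\begin{align}\label{debtmean}
\overline{D_x}\le4\sum_{i\text{ clearing},\,d_i>x}\frac{\rho_is_i}{h(q_i,x)}.
\end{align}

\subsection{Regular Sources}

Start at the latest packet of a regular source and go back through the anchors until a delivered packet is found. This shows that $\Gamma_i(t)$ is at most the sum of $Y_m$ over the admitted, undelivered packets, plus $Y_m$ for the latest packet if it was discarded. We bound the two terms separately.

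\subsubsection{Discarded Packets}

A packet remains the latest of its source for mean time $1/\lambda_i$. At price $q$, the discarded packets of source $i$ thus generate cost at mean rate
\[
\frac{w_i}{2\lambda_i}\E\big[\lambda_iY_m\,\one\{\lambda_iY_m\le q/p_i\}\big]\le\frac{q\rho_i}{2}\min\Big\{1,\frac{q}{p_i}\Big\}.
\]
The sum over $i$ is at most $pA/2$ when $q=p$, and at most $64q\,h(q,0)$ in general. Packets of a clearing source $j$ are on top of the stack for a mean fraction of time at most $\rho_j/h(q_j,0)$. The discarded packets therefore cost at most
\begin{align}\label{cost3}
\frac{pA}{2}+64\sum_{j\text{ clearing}}\rho_jq_j.
\end{align}

\subsubsection{Fluctuations of the Admitted Work}

Let $L_x[u,t]$ be the admitted work with index above $x$ that arrives in $[u,t]$. Define
\[
Z_x(t)=\sup_{0\le u\le t}\Big\{L_x[u,t]-\int_u^t\big[\Lambda(P(v),x)+h(p,x)\big]dv\Big\},\qquad
\nu(x)=\sum_{i\text{ regular}}\rho_is_ie^{-x/(4d_i)}.
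\]

\begin{lemma}\label{le:fluct}
$\overline{Z_x}\le2\nu(x)/h(p,x)$.
\end{lemma}

\begin{IEEEproof}
Condition on the path of $P$. Let $E_i(y)$ be the event that source $i$ has no anchor in $(t-y/\lambda_i,t)$. It has probability $e^{-y/2}$. The process $Z_x$ is the workload of a queue into which work arrives with stochastic intensity
\[
I(t)=\sum_{i\text{ regular}}\frac{\rho_i}{2}\big(\one_{E_i(x/d_i)}+\one_{E_i(\theta_i(P(t),x))}\big),\qquad \E[I(t)]=\Lambda(P(t),x).
\]
Conditioning on $E_i(y)$ has the same effect as deleting the anchors of source $i$ in that window. The deletion can add work to $L_x$ only through optional packets of source $i$ in the window, and their total work has mean $ys_i/2$. Removing work does not raise $Z_x(t)$, and adding work raises it by at most the amount added. Hence, for $y\ge x/d_i$,
\[
\mathrm{Cov}\big(Z_x(t),\one_{E_i(y)}\big)\le e^{-y/2}\,\frac{ys_i}{2}\le s_ie^{-x/(4d_i)}.
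\]
It follows that $\mathrm{Cov}(Z_x(t),I(t))\le\nu(x)$. The squared jumps of $Z_x$ accumulate at mean rate at most $\sum_{i\text{ regular}}\lambda_ie^{-x/(2d_i)}\E[S_i^2]\le2\nu(x)$. Therefore
\[
\frac{d}{dt}\E[Z_x(t)^2]\le2\,\mathrm{Cov}(Z_x(t),I(t))-2h(p,x)\E[Z_x(t)]+2\nu(x)\le4\nu(x)-2h(p,x)\E[Z_x(t)].
\]
Integrate over $[0,T]$ and use $Z_x(0)=0$.
\end{IEEEproof}

\subsubsection{Admitted Packets}

Fix a class $k$ and put $x=2^k$. Let $W_x(t)$ be the unfinished admitted work with index above $x$. Suppose that $W_x(t)>0$, and let $u$ be the start of its current busy period. Then $W_x(t)=L_x[u,t]-\int_u^t(c-g(v))\,dv$. By (\ref{slack}), $c\ge\Lambda(P(v),x)+2h(p,x)+h(P(v),x)$. Together with (\ref{debt}), this gives
\begin{align}\label{busy}
W_x(t)+h(p,x)(t-u)\le Z_x(t)+D_x(t).
\end{align}

A class $k$ packet of source $i$ has $w_iY_m\le2^{k+1}s_i$. So we need the sum of $s_i$ over the class $k$ packets that are present. The event that a packet is waiting and has not been started is independent of its service time. Such packets thus contribute at most $\E[W_x(t)]$ in expectation.

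At most one packet of the class has been started, and it arrived in $[u,t]$. By (\ref{busy}), either $s_i\le Z_x(t)+D_x(t)$, or it arrived within the last $s_i/h(p,x)$ time units. The sum of $s_i$ over all such recent arrivals with index above $x$ has mean at most $\nu(x)/h(p,x)$.

By Lemma~\ref{le:fluct} and (\ref{debtmean}), class $k$ costs at most $2^{k+1}f(2^k)$, where
\[
f(x)=\frac{5\nu(x)}{h(p,x)}+8\sum_{i\text{ clearing},\,d_i>x}\frac{\rho_is_i}{h(q_i,x)}.
\]
Since $f$ is nonincreasing, $\sum_k2^{k+1}f(2^k)\le4\int_0^\infty f(x)\,dx$. Since $h$ is nondecreasing,
\[
\int_0^\infty\frac{e^{-x/(4d_i)}}{h(p,x)}\,dx\le\int_0^{d_i}\frac{dx}{h(p,x)}+\frac{4d_i}{h(p,d_i)}\le5\int_0^{d_i}\frac{dx}{h(p,x)}.
\]
The admitted packets therefore cost at most
\begin{align}\label{cost4}
100\sum_{i\text{ regular}}\rho_is_i\int_0^{d_i}\frac{dx}{h(p,x)}+32\sum_{i\text{ clearing}}\rho_is_i\int_0^{d_i}\frac{dx}{h(q_i,x)}.
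\end{align}
Adding (\ref{cost1}), (\ref{cost2}), (\ref{cost3}) and (\ref{cost4}) gives $J(\pi_p)\le64F(p)+100\cdot128\,Q\le200F(p)$. This proves Theorem~\ref{th:main}(i).

\section{Bounding rAoI for Arbitrary Policies}
\label{sec:lower}

Let $F(p)\ge2^{19}J^*$, and choose a number $J$ with
\begin{align}\label{margin}
J^*<J<\frac{F(p)}{3\cdot2^{17}}.
\end{align}
Fix a policy of cost below $J$. Write $J_i=w_i\overline{\Gamma_i}$, and take $T$ so large that $\sum_iJ_i\le J$. Terms $o(1)$ refer to $T\to\infty$ with the system and $p$ fixed.

A packet is {\em current} until the next arrival from its source. For packet $m$ of source $i$, let $\xi_m=\lambda_iX_m$. We call $d_i\xi_m$ its {\em level} and $p_i\xi_m$ its {\em value}. Let $\xi_i(t)$ be $\xi_m$ for the current packet of source $i$. At a fixed time, $\xi_i(t)$ and $\lambda_i\delta_i(t)$ are both exponential with mean $1$.

Let $V_i(t)$ be the conditional expectation, given the observed history, of the remaining service time of the current packet. It equals $s_i$ when the packet arrives. Afterwards it is the Doob martingale of the packet's service time minus the service received. By (\ref{nbue}), $V_i(t)\le s_iK_i(t)$, where $K_i(t)$ indicates that the current packet is undelivered. When a packet ceases to be current, we say that the amount $V_i(t-)$ is {\em lost}. This is only bookkeeping, and the policy may still serve the packet.

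Remark~\ref{re:gap} gives
\begin{align}\label{basic}
d_i\xi_i(t)V_i(t)\le d_is_i\xi_i(t)K_i(t)\le w_i\Gamma_i(t).
\end{align}
Define $\Omega_x(t)=\sum_{i\in\U}V_i(t)\one\{d_i\xi_i(t)>x\}$. Let $r(q)$ be the mean work lost per unit time in $[0,T]$ by packets of $\U$ with value above $q$. Arrivals are Poisson, so $r(q)=\sum_{i\in\U}\lambda_i\overline{V_i\one\{p_i\xi_i>q\}}$. Integrating and using (\ref{basic}), we get
\begin{align}\label{budgets}
\int_0^\infty\overline{\Omega_x}\,dx\le J,\qquad\int_0^\infty r(q)\,dq\le J.
\end{align}

\subsection{The Capacity Condition}

Let $e_i$ be the mean capacity spent on source $i$ in $[0,T]$. Consider first $i\in\U$. Work balance gives $e_i\ge\rho_i-\lambda_i\overline{V_i}-o(1)$. For any $y>0$, (\ref{basic}) gives
\[
\lambda_iV_i\le\rho_i\one\{\xi_i\le y\}+\frac{w_i\Gamma_i}{p_iy}.
\]
With $y=p/(32p_i)$, we obtain
\[
e_i\ge\rho_i-\frac{\rho_ip}{32p_i}-\frac{32J_i}{p}-o(1).
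\]

Now consider $i\notin\U$, and let $M_i$ be the number of its deliveries in $[0,T]$. By (\ref{nbue}), the mean service that a packet has received by time $T$ is at least $s_i$ times the probability that it has been delivered. Hence $e_iT\ge s_i\E[M_i]$. Also $\int_0^T\Delta_i\,dt\ge T^2/(2(M_i+1))$. If $e_i<\phi_i/4$, Jensen's inequality gives $\overline{\Delta_i}\ge2s_i/\phi_i-o(1)$. Since $1/\lambda_i\le s_i/\phi_i$, it follows that $J_i\ge w_is_i/\phi_i-o(1)=p\phi_i-o(1)$. In either case,
\[
e_i\ge\frac{\phi_i}{4}-\frac{J_i}{4p}-o(1).
\]

Summing these bounds and using $\sum_ie_i\le1$ yields
\[
\sigma\ge\frac{A}{32}+\frac{3B}{16}-\frac{32J}{p}-o(1)\ge\frac{R}{32}-\frac{32J}{p}-o(1).
\]
By (\ref{margin}), $\sigma>0$. In particular, $H$ is defined and $H\ge R$.

\subsection{How Long a Packet Raises the Backlog}

Call a packet of source $i\in\U$ {\em good} if both it and its predecessor have $\xi>1$. For $0<x\le d_i$, a good packet that arrives at time $u\ge0$ is {\em $x$-active} from $u$ until the first time $t\ge u$ at which
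\[
\Omega_x(t)\le\Omega_x(u-)+s_i/2.
\]
Paths are taken right-continuous. Let $n_i(x)$ be the mean number of $x$-active packets of source $i$, averaged over $[0,T]$.

List the packets that are $x$-active at time $t$ in order of arrival. The threshold of each is at least that of the previous one plus its own $s_i/2$, and $\Omega_x(t)$ exceeds the last threshold. Hence the sum of their $s_i/2$ is at most $\Omega_x(t)$. By (\ref{budgets}),
\begin{align}\label{active}
\sum_{i\in\U}s_i\int_0^{d_i}n_i(x)\,dx\le2J.
\end{align}

The next lemma is the main step. It says that a policy can clear packets much faster than at speed $H(q,x)$ only by losing a comparable amount of work of value above $q$. Each source may use its own level $x$, and no loss is counted twice.

\begin{lemma}\label{le:episode}
Let $\eta=2^{-10}$ and $q\in\mathcal{Q}$. Let $\F_q$ be the set of $i\in\U$ such that $p_i>q$ and $n_i(x_i)<\eta\rho_i/H(q,x_i)$ for some $x_i\in(0,d_i]$. Then $\rho(\F_q)\le128\,r(q)+o(1)$.
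\end{lemma}

\begin{IEEEproof}
Assume that $\F_q$ is nonempty. Put $\varepsilon=\min\{\rho(\F_q),R\}$, $\alpha=\varepsilon/\rho(\F_q)$ and $H_i=H(q,x_i)$.

{\em Step 1: disjoint episodes.} Consider a packet of source $i\in\F_q$ that arrives at time $u$. Write $\theta_k=\theta_k(q,x_i)$ and
\[
G=\sum_{k\in\U\setminus\{i\}}\rho_k\big(\one\{\lambda_k\delta_k(u)\le\theta_k\}+\one\{\xi_k(u)\le\theta_k\}\big).
\]
The variable $G$ depends only on the arrivals of the other sources, and $\E[G]\le2H_i$. The packet is a {\em candidate} if it is good, $G\le4H_i$, and an independent coin of bias $\alpha$ shows heads. By Markov's inequality, candidates of source $i$ arrive at mean rate at least $\alpha\lambda_i/(2e^2)$.

A candidate that arrives at a time $u\in[0,T]$ outside all earlier episodes starts an {\em episode} $[u,\tau]$. Here $\tau$ is the end of its $x_i$-activity, truncated at $T$. The episodes are disjoint. Let $b_i$ be the mean fraction of $[0,T]$ covered by episodes of source $i$. The coins do not affect the system, so
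\begin{align}\label{cover}
b_i\le\alpha n_i(x_i)\le\frac{\alpha\eta\rho_i}{H_i},\qquad\sum_ib_i\le\frac{\eta\varepsilon}{R}\le\eta.
\end{align}
Packets of source $i$ with heads form a Poisson process of rate $\alpha\lambda_i$. They therefore fall inside earlier episodes at mean rate at most $\alpha\lambda_i\eta$. So episodes of source $i$ start at mean rate at least
\begin{align}\label{starts}
\alpha\lambda_i\Big(\frac{1}{2e^2}-\eta\Big)\ge\frac{\alpha\lambda_i}{16}.
\end{align}

{\em Step 2: the balance over one episode.} Consider an episode of source $i$, and put $x=x_i$. Call a packet {\em cheap} if its value is at most $q$. During $[u,\tau]$, the process $\Omega_x$ changes as follows.
\begin{itemize}
\item The candidate adds $s_i$.
\item Service removes at most $\tau-u$. Revisions of expected service times add martingale increments.
\item A later packet of source $k\in\U$ with $\xi>\theta_k$ adds $s_k$. Such packets arrive with intensity $\lambda_k\one\{\lambda_k\delta_k(t-)>\theta_k\}$. Any other later packet that enters $\Omega_x$ is cheap, and it adds at least as much as is lost with it.
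\item Packets that are not cheap lose a total amount that we denote by $\ell$.
\item A cheap packet that is current just before $u$ belongs to a source $k\ne i$, because the candidate is good and $p_i>q$. That source has $\xi_k(u)\le\theta_k$. The loss is at most $s_k$ times its number of arrivals in $(u,\tau]$.
\end{itemize}
Unless the episode is truncated, $\Omega_x(\tau)-\Omega_x(u-)\le s_i/2$. Replacing arrival counts by their compensators gives
\begin{align}\label{balance}
\frac{s_i}{2}\le\int_u^\tau\Big[1-\rho(\U)+\sum_{k\in\U}\rho_k\one\{\lambda_k\delta_k(t)\le\theta_k\}+\sum_{k\in\U\setminus\{i\}}\rho_k\one\{\xi_k(u)\le\theta_k\}\Big]dt+\ell+M.
\end{align}
Here $M$ is an integral over $(u,\tau]$ of bounded predictable processes against square-integrable martingales, in the filtration that includes the coins. The sum of $M$ over all episodes thus has mean zero. At most one episode is truncated, and for it (\ref{balance}) holds with an extra term $\sum_ks_k$ on the right.

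Consider the first sum in (\ref{balance}). If $\theta_k\ge1/4$, we bound the indicator by $4\min\{1,\theta_k\}$. If $\theta_k<1/4$ and $k\neq i$, the time in $(u,\tau]$ at which $\lambda_k\delta_k(t)\le\theta_k$ is at most
\[
(\tau-u)\one\{\lambda_k\delta_k(u)\le\theta_k\}+\frac{\theta_k}{\lambda_k}\,\#\{\text{arrivals of }k\text{ in }(u,\tau]\}.
\]
The last term has compensator $\theta_k(\tau-u)$. If $\theta_i<1/4$, the same bound holds for $k=i$ with the first term replaced by $\theta_i/\lambda_i$. That term contributes $\rho_i\theta_i/\lambda_i\le s_i/4$.

Finally, $1-\rho(\U)\le\sigma+B$ and $G\le4H_i$. So (\ref{balance}) becomes
\begin{align}\label{balance2}
\frac{s_i}{4}\le8H_i(\tau-u)+\ell+M',
\end{align}
where the sum of $M'$ over all episodes again has mean zero.

{\em Step 3: summation.} Sum (\ref{balance2}) over the episodes, take expectations and divide by $T$. The episodes are disjoint, so the terms $\ell$ contribute at most $r(q)$. By (\ref{starts}) and (\ref{cover}),
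\[
\frac{\varepsilon}{64}\le8\sum_iH_ib_i+r(q)+o(1)\le8\eta\varepsilon+r(q)+o(1).
\]
Hence $\varepsilon\le128\,r(q)+o(1)$. Since $r$ is nonincreasing, (\ref{budgets}) gives $r(q)\le J/p$. By (\ref{margin}), $\varepsilon<R$ for large $T$. Thus $\varepsilon=\rho(\F_q)$.
\end{IEEEproof}

\subsection{The Queuing Condition}

For $i\in\U$, let $\hat q_i$ be the smallest $q\in\mathcal{Q}$ with $i\notin\F_q$. If $\hat q_i>p$, then $i\in\F_{\hat q_i/2}$. Only the finitely many $q\in\mathcal{Q}$ below $\max_ip_i$ can have $\F_q\neq\emptyset$. Using Lemma~\ref{le:episode}, the bound $q\,r(q)\le2\int_{q/2}^qr$ and (\ref{budgets}), we get
\begin{align}\label{prices}
\sum_{i\in\U}\rho_i\hat q_i\one\{\hat q_i>p\}\le\sum_{q\in\mathcal{Q}}2q\,\rho(\F_q)\le512J+o(1).
\end{align}

It remains to bound the integral term of $C_i(\hat q_i)$. If $\hat q_i\ge p_i$, then $\hat q_i>p$ and $H(\hat q_i,x)\ge\rho_i$. The term is then at most $s_id_i/\rho_i=p_i\le\hat q_i$. By (\ref{prices}), these sources contribute at most $512J+o(1)$ more.

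If $\hat q_i<p_i$, then $\rho_i/H(\hat q_i,x)\le n_i(x)/\eta$ for all $x\in(0,d_i]$. By (\ref{active}), these sources contribute at most $2J/\eta=2048J$.

Letting $T\to\infty$ gives $Q\le3072J$. By (\ref{margin}), this is below $F(p)/128$. So $p$ is admissible, and the proof of Theorem~\ref{th:main} is complete.

\section{Identical Sources and Index Rules}

\subsection{Identical Sources}

For one source with exponential service and preemption, the mean rAoI does not depend on the arrival rate \cite{zou}. With many sources, the optimum changes sharply at load one. Below, $\asymp$ means equality up to universal constant factors, $z^+=\max\{z,0\}$ and $1/0=\infty$.

\begin{corollary}\label{co:sym}
Consider $N$ Poisson sources, each with unit weight, rate $\rho/N$ and NBUE service times of unit mean. Uniformly in $N\ge1$ and $\rho>0$,
\begin{align}\label{sym}
\frac{J^*}{N}\asymp1+\log\min\Big\{N,\frac{1}{(1-\rho)^+}\Big\}+N\big((1-1/\rho)^+\big)^2.
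\end{align}
\end{corollary}

\begin{IEEEproof}
By Theorem~\ref{th:main}, $J^*$ has the order of the infimum of $F$ over admissible prices. Put $y=p/p_1$, and let $\kappa$ be the right side of (\ref{sym}).

For $y\ge1$ we have $\U=\emptyset$ and $F/N=N\sqrt y/\rho$. Such a price is admissible exactly when $\sqrt y\ge\rho/16$. The best of them gives $F/N=N\max\{1/\rho,1/16\}$, which is at least of order $\kappa$.

For $y<1$ we have $F/N=Ny^2/\rho$, and $\sigma\ge0$ exactly when $y\ge16(1-1/\rho)$. This is impossible if $\rho\ge16/15$, which settles that case. So let $\rho<16/15$. If $C_1$ is minimized at some $q>p$, then $Q\ge2p\rho>F$. Hence $y<1$ is admissible exactly when $y\ge16(1-1/\rho)$ and
\[
\frac{Ny^2}{128\rho}\ge\int_0^1\frac{dz}{\sigma+\rho\max\{y,z\}}.
\]
When $\sigma\ge0$, the integral has the order of $\log(e/\max\{y,(1-\rho)^+\})$.

The first condition makes $Ny^2/\rho$ at least of the order of the last term of $\kappa$. If $y\le N^{-1/4}$, the second condition does the same for the other two terms. If $y>N^{-1/4}$, then $Ny^2/\rho$ is at least of order $\sqrt N$, which also suffices.

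Conversely, $y^2=C\rho\kappa/N$ meets both conditions for a large universal $C$, provided that $y<1$. Otherwise $y=1$ is admissible and gives $F/N=N/\rho\le C\kappa$.
\end{IEEEproof}

The optimal AoI per source is $N/\rho+J^*/N$. It is of order $N$ on both sides of $\rho=1$, so the transition in (\ref{sym}) is not visible in its order of magnitude.

\subsection{Index Rules}

A {\em monotone index rule} is given by a function $I(w,\lambda,s;\delta,\gamma)$ that is nonincreasing in $\delta$ and strictly increasing in $\gamma$. At each time it serves only latest packets, and only from sources that maximize $I(w_i,\lambda_i,s_i;\delta_i(t),\Gamma_i(t))$ among those with $\Gamma_i(t)>0$. Ties may be resolved in any way. Examples are the myopic index $w\gamma/s$ and the continuous-time form $\gamma\sqrt{w/s}$ of the Max-Weight rule in \cite{km}.

\begin{theorem}\label{th:index}
There is a universal $c_1>0$ such that every monotone index rule $\pi$ has $J(\pi)\ge c_1N^{1/3}J^*$ on systems with arbitrarily large $N$. These systems have Poisson arrivals, exponential service, unit weights and two types of sources.
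\end{theorem}

\begin{IEEEproof}
Let $n$ be a large even integer. A {\em slow} source has $(\lambda,s)=(n^{-2},1)$, and a {\em fast} source has $(\lambda,s)=(1,n^{-3})$. Write $I_{\rm s}(\delta,\gamma)$ and $I_{\rm f}(\delta,\gamma)$ for their indices.

Consider a source of either type, and put $a=1/\lambda$. It has a {\em pattern at $t$} if it generates exactly two packets in $(t-a,t+a]$, one in $(t,t+a/4]$ and one in $(t+a/2,t+3a/4]$, and the second needs more than $2s$ units of service. This has probability $c_0=e^{-4}/16$.

If the first packet is undelivered when the second arrives, then $\Gamma\ge a$ for a time of at least $a/4$. Otherwise $a/4\le\Gamma<a$ while the second packet waits in $(t,t+a]$. So a pattern leads to one of two outcomes:
\begin{enumerate}
\item[(a)] $\int_t^{t+a}\Gamma\,dv\ge a^2/16$; or
\item[(b)] during $(t,t+a]$, the source receives at least $s$ units of service at times when $\delta\ge s$ and $\Gamma<a$.
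\end{enumerate}

{\em Case 1: $I_{\rm s}(1,n^2)\ge I_{\rm f}(n^{-3},1)$.} Take one slow source and $n^3/4$ fast sources. Give each type half of the server and use preemptive LCFS within each half. The load in each half is at most $1/2$, so by Remark~\ref{re:gap} each source costs at most $4s$. Hence $J^*\le5$.

At mean rate at least $e^{-3}n^{-2}$, the slow source generates a packet that has gap above $n^2$, has service time above $1$, and stays current for one time unit. If this happens at time $t$, then (b) is impossible for every fast source in $(t,t+1]$. These intervals are disjoint and are independent of the fast sources. Therefore
\[
J(\pi)\ge e^{-3}n^{-2}\cdot\frac{n^3}{4}\cdot\frac{c_0}{16}=\Omega(n).
\]

{\em Case 2: $I_{\rm s}(1,n^2)<I_{\rm f}(n^{-3},1)$.} Take $n^2/4$ slow sources and $Ln^3$ fast sources, where $L$ is a fixed integer with $e^{-L/(2e^2)}\le c_0/8$. Serve the slow sources as in Case 1, and divide the other half of the server into equal private M/GI/1/1 queues. This gives $J^*\le n^2+4L^2n^3$.

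Call a time {\em blocked} if the latest packet of some fast source has age below $n^{-3}$, gap above $1$ and service time above $n^{-3}$. At a blocked time $t\ge1$, no slow source with $\delta\ge1$ and $\Gamma<n^2$ is served. Each fast source causes blocking independently, with probability $(1-e^{-n^{-3}})e^{-2}\ge n^{-3}/(2e^2)$. So a given time is unblocked with probability at most $c_0/8$.

In a window $(t,t+n^2]$ with $t\geq1$, the mean number of slow sources with a pattern at $t$ is $c_0n^2/4$. Each one with outcome (b) uses a unit of unblocked time, so on average at most $c_0n^2/8$ have that outcome. Each of the others costs at least $n^4/16$ in the window. Hence $J(\pi)=\Omega(n^4)$.

In both cases $J(\pi)/J^*=\Omega(n)$, and $N$ is of order $n^3$.
\end{IEEEproof}

\section{Conclusions}

We determined the optimal weighted mean rAoI, up to a universal constant, for Poisson sources with NBUE service times on one server that can preempt, resume and divide its capacity. A single price sets the order of the optimum. A policy that raises this price temporarily for large, valuable packets attains that order, whereas monotone index rules can lose a polynomial factor. Our constant is far too large to predict the performance of a particular system, and reducing it is the main question left open. Non-Poisson arrivals, service times that are not NBUE, and the higher moments of rAoI studied in \cite{zou} are also not covered by our proofs.

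\end{document}
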